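# Iteration Counts of a Primal Active-Set Method and the Limits of Exact Complexity Certification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact complexity certification determines how many iterations an active-set method needs for each parameter of a multi-parametric quadratic program (mpQP). For the standard primal method, the known certificates involve quadratic inequalities. We determine what these inequalities can express, assuming exact arithmetic, removal of the most negative multiplier, and ties resolved by lowest index. For a nonnegative integer function $g$ on a polytope, $2g$ plus a constant is the iteration count of some strictly convex mpQP if and only if $g$ is determined by the signs of finitely many $2\times2$ determinants of affine functions. Parameter-dependent bounds, a cold start and a single optimal active set suffice. When the number of parameters is part of the input, separating a worst case of at most $2n$ iterations from one of at least $2^{(1/2-\delta)n}$, for $n$ variables, is hard for the existential theory of the reals. Stepwise convex outer approximation can report an exponential bound when the true count is linear, and repairing this by splitting regions can require doubly exponentially many pieces. Uniform sampling can require doubly exponentially many samples to find an exponentially long run.

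## I. INTRODUCTION

A linear model predictive controller solves one instance of a multi-parametric quadratic program (mpQP) per sampling period. Under a hard deadline, the solver's effort must therefore be bounded over a whole set of parameters. General bounds are of little use for active-set methods, since pivoting methods and their relatives can need exponentially many steps [1], [2], [3].

Exact complexity certification instead analyzes the mpQP at hand, by dividing the parameter set into regions on which the solver behaves identically. Such methods exist for linear programs [4], for a dual method [5] and for the standard primal method [6]. Arnström and Axehill unified them in [7], and their framework also yields worst-case execution times [8]. The regions in [4] and [5] are polyhedra, whereas the primal method gives rise to quadratic inequalities. In [7] these are avoided in special cases, passed to a nonconvex solver, or replaced by affine outer approximations, which gave tight bounds on two control benchmarks. This leaves open whether the difficulty belongs to that particular analysis or to the iteration count itself.

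Earlier hardness results concern other questions. A single, exponentially long run of the simplex method can encode NP-hard and PSPACE-hard problems [9], [10]. The *solution* of a parametric program can encode general continuous piecewise affine maps [11], and its Lipschitz constant is APX-hard to compute [12]. In the problems constructed here the solution is one affine function, and it is easy to check whether a given parameter exceeds a linear iteration budget. The difficulty is to decide whether such a parameter exists.

The main contribution of this paper is a converse to the analysis in [7]. Every test in that analysis is the sign of a $2\times2$ determinant of affine functions. We show that *every* nonnegative integer function of finitely many such signs occurs as an iteration count, after doubling and adding a constant (Theorem 1). A polynomial-size version (Theorem 2) then gives three lower bounds.

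- Deciding whether an iteration budget, given in unary, can be exceeded is complete for the existential theory of the reals, $\exists\mathbb R$. Hardness persists with a gap between linear and exponential counts (Theorem 3).
- The outer approximation in [7] can be exponentially conservative with two parameters. With $p$ parameters, $2^{2^{p-3}}$ convex pieces may not suffice to repair it (Theorem 4).
- The parameters that cause exponentially long runs can form an open set of doubly exponentially small volume (Theorem 5).

The main obstacle is that a comparison of two step lengths must be reproduced exactly, however close it is to a tie, although it is coupled to the variables that amplify its outcome. We arrange for those variables to lie on their bounds while the comparisons take place. The resulting instances are badly scaled, and they do not come from one fixed plant.

Section II fixes the notation, and Section III derives two properties of the algorithm. Section IV contains the construction and Section V the lower bounds. Examples are given in Section VI.

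## II. PRELIMINARIES

We consider
$$
\underset{x\in\mathbb R^n}{\text{minimize}}\quad \tfrac12x^THx+f(\theta)^Tx\qquad\text{subject to}\quad Ax\le b(\theta),\tag{1}
$$
where $H\succ0$, the maps $f$ and $b$ are affine, and $\theta$ lies in a polytope $\Theta_0\subset\mathbb R^p$. Norms are $\infty$-norms. In statements about computation, all data are rational.

### A. The primal active-set algorithm

A working set $\mathcal W$ indexes linearly independent rows of $A$. Its *constrained stationary point* (CSP) $x^*_{\mathcal W}$ minimizes the objective on the manifold $\{x: A_{\mathcal W}x=b_{\mathcal W}(\theta)\}$. The CSP and its multipliers $\lambda_{\mathcal W}$ are affine in $\theta$.

**Algorithm 1** (the method analyzed in [7], with zero dual tolerance). Start from a feasible point $x=x_0(\theta)$, affine in $\theta$, and a fixed working set $\mathcal W=\mathcal W_0$ of constraints active there. Repeat:

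1. Compute $x^*_{\mathcal W}$ and $\lambda_{\mathcal W}$.
2. If $x^*_{\mathcal W}$ violates some constraints, move $x$ towards it until the first of these becomes active, and add that constraint to $\mathcal W$.
3. Otherwise set $x=x^*_{\mathcal W}$. Stop if $\lambda_{\mathcal W}\ge0$, and else remove the constraint with the most negative multiplier.

Arithmetic is exact, and ties go to the lowest index. The iteration count $N(\theta)$ is one plus the number of additions and removals, and $N^{\max}$ is its supremum over $\Theta_0$. A *phase* begins at the start or after a removal, and ends when the CSP is feasible.

### B. Determinantal functions and elementary instances

A *determinant* is a polynomial $\ell_1\ell_2-\ell_3\ell_4$ in which the $\ell_i$ are affine functions of $\theta$. Affine functions are special cases. A function on $\Theta_0$ is *determinantal* if its value depends only on the signs, in $\{-,0,+\}$, of finitely many determinants.

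An instance is *elementary* if

- $A=I$ and $b(\theta)>0$ on $\Theta_0$,
- the start is $x_0=0$, $\mathcal W_0=\emptyset$, and
- Algorithm 1 terminates with the same working set for all $\theta\in\Theta_0$.

The optimizer of an elementary instance is affine on all of $\Theta_0$.

## III. PROPERTIES OF THE ALGORITHM

### A. Addition of constraints

The first lemma restates [7, Cor. 2 and Lem. 4] in a convenient time variable. Consider a phase that begins at $\bar x$. Let $\xi_{\mathcal W}$ be the projection of $\bar x$ onto the manifold of $\mathcal W$ in the inner product given by $H$, and put
$$
w_{\mathcal W}(t)=\xi_{\mathcal W}+t\,x^*_{\mathcal W}.
$$

**Lemma 1.** *During the phase the iterate is $w_{\mathcal W}(t)/(1+t)$, where the time $t$ starts at $0$ and does not decrease. The next constraint to be added minimizes the hitting time*
$$
t_i=\frac{[b-A\xi_{\mathcal W}]_i}{[Ax^*_{\mathcal W}-b]_i}\tag{2}
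$$
*among the indices with positive denominator. It is added at time $t_i$, and $w_{\mathcal W\cup\{i\}}(t_i)=w_{\mathcal W}(t_i)$.*

*Proof:* The CSP is the projection of $x^*_\emptyset$. Hence $w_{\mathcal W}(t)/(1+t)$ is the projection of $(\bar x+tx^*_\emptyset)/(1+t)$, and at the beginning of the phase it equals $\bar x$.

Raising the time from $t'$ to $t$ is a step of length $(t-t')/(1+t)$ towards $x^*_{\mathcal W}$, and this length increases strictly with $t$. A constraint $i$ that is violated by the CSP becomes active at time (2). At that time the point already lies in the smaller manifold. Since projections onto nested manifolds compose, adding $i$ leaves $w$ unchanged. ∎

**Corollary 1.** *The function $N$ is determinantal.*

*Proof:* The point $\bar x$ is either $x_0(\theta)$ or a CSP, so it is one of finitely many affine functions of $\theta$. The same then holds for the numerators and denominators in (2). Each decision of Algorithm 1 tests an affine slack, tests or compares affine multipliers, or compares two ratios (2). Two parameters at which all the corresponding determinants have equal signs therefore generate the same working sets, by induction over the iterations. ∎

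### B. Removal of constraints in nearly triangular problems

We next describe QPs on which Algorithm 1 follows combinatorial rules. Geometrically decreasing weights have been used to simulate circuits by QPs in [13], and steering a pivot rule by scaling goes back to [1].

Let $C$ be a strictly lower triangular integer matrix with $|C_{ij}|\le6$, and let $M=6n$. Let $c$ be an integer vector and $d(\theta)$ an affine map, both of norm at most $M$ on $\Theta_0$. Let $\pi$ be a permutation of $\{1,\dots,n\}$, where $\pi(i)$ is called the *priority* of variable $i$. Put
$$
B=M^{n+1},\qquad \varepsilon=\frac1{16B^2},\qquad E=\operatorname{diag}(\varepsilon^2,\varepsilon^4,\dots,\varepsilon^{2n}),
$$
and consider the mpQP with
$$
H=E-EC-C^TE,\qquad f(\theta)=-E\big(c+\varepsilon d(\theta)\big),\qquad -\varepsilon^{2i+\pi(i)}x_i\le0\quad(1\le i\le n).\tag{3}
$$

Variables in $\mathcal W$ are called *fixed* and the others *free*. Given $\mathcal W$, define the *input* $\rho_i$ and the *value* $\hat x_i$ of each variable recursively by
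$$
\rho_i=c_i+\sum_{j<i}C_{ij}\hat x_j,\qquad \hat x_i=\begin{cases}0,&i\text{ fixed},\\ \rho_i,&i\text{ free}.\end{cases}
$$
These are integers that do not depend on $\theta$. A *candidate* is a fixed variable with positive input.

**Lemma 2.** *In (3), $H\succ0$. For every $\mathcal W$ and every $\theta\in\Theta_0$ the following hold.*

*a) Each free variable satisfies $|[x^*_{\mathcal W}]_i-\rho_i|\le\frac14$, and $\|x^*_{\mathcal W}\|\le2B$.*

*b) If no input is zero, the negative multipliers are those of the candidates, and the most negative one belongs to the candidate of highest priority.*

*Proof:* The symmetric matrix $E^{-1/2}HE^{-1/2}$ differs from $I$ by at most $2\varepsilon M<1$ in norm, so $H\succ0$.

Let $\Delta=E^{-1}C^TE$. Then $\Delta_{ij}=C_{ji}\varepsilon^{2(j-i)}$ and $\|\Delta\|\le\varepsilon M$. Let $P$ be the coordinate projection onto the free variables, and set
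$$
\omega=c+\varepsilon d+(C+\Delta)x^*_{\mathcal W}.
$$
The stationarity conditions read
$$
x^*_{\mathcal W}=P\omega,\qquad [\lambda_{\mathcal W}]_i=-\varepsilon^{-\pi(i)}\omega_i\quad(i\in\mathcal W).\tag{4}
$$
Consequently $(I-CP)\rho=c$ and $(I-CP)(\omega-\rho)=\varepsilon d+\Delta P\omega$. Since $CP$ is nilpotent, $\|(I-CP)^{-1}\|\le M^n$. This gives $\|\rho\|\le B$ and
$$
\|\omega-\rho\|\le\varepsilon B\big(1+B+\|\omega-\rho\|\big)\le\tfrac18+\tfrac12\|\omega-\rho\|.
$$
Thus $\|\omega-\rho\|\le\frac14$, which proves a). If $\rho_i\ne0$, then $\omega_i$ has the sign of $\rho_i$ and $\frac34\le|\omega_i|\le2B$. Part b) now follows from (4) and $\frac34\varepsilon^{-1}>2B$. ∎

## IV. MPQPS WITH PRESCRIBED ITERATION COUNTS

In the first phase, small blocks of variables record the signs of given determinants in the working set. In the later phases, this record decides how many removals take place.

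### A. The problem data

The construction takes two lists.

- The first contains $r\ge1$ *comparators*. Each is a quadruple $(\ell_1,\ell_2,\ell_3,\ell_4)$ of affine functions. It is *valid* at $\theta$ if all four are positive there. After multiplication by a common positive factor, we assume $|\ell_i|\le\frac14$ on $\Theta_0$.
- The second contains *counters*. Each is a pair $(J,L)$, where $L\ge0$ is an integer and $J$ is a nonempty subset of the *literals* $q_1^+,q_1^-,\dots,q_r^+,q_r^-$.

The table lists the variables and their inputs, and thereby defines $c$ and $C$. In an input, the name of a variable stands for its value.

| Group | Variable | Input |
|---|---|---|
| Comparator $j$ | $h_j$ | $-1$ |
| | $h'_j$ | $-1$ |
| | $u_j$ | $-1+h_j-h'_j$ |
| | $v_j$ | $1+h'_j+2u_j$ |
| Starter | $s$ | $-1$ |
| Switch | $z$ | $1+6s$ |
| Literals | $q_j^+$ | $1-2v_j-2z+6s$ |
| | $q_j^-$ | $-1+2v_j-2z+6s$ |
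| Counter $(J,L)$ | $y_i$, $1\le i\le L+1$ | $e_{i-1}+6s$ |
| | $y'_i$, $1\le i\le L$ | $-1+2y_i+6s$ |

Here the $e_i$ are abbreviations, defined within each counter by
$$
e_0=1-2\sum_{q\in J}(1-q),\qquad e_i=e_{i-1}-2y_i+2y'_i.
$$
The groups are indexed in the order of the table. Each comparator occupies four consecutive indices, in the order $h_j,h'_j,u_j,v_j$. Each counter is ordered $y_1,y'_1,\dots,y_L,y'_L,y_{L+1}$. Thus
$$
n=6r+2+\sum_{(J,L)}(2L+1).\tag{5}
$$

The literals have the highest priorities. The counters follow, one after another, and within a counter a later variable has higher priority. Then comes $z$, and finally the remaining variables.

For each comparator define
$$
U=\ell_2+\ell_3,\qquad V=\ell_3,\qquad \beta=\ell_1+\ell_2+\ell_3+\ell_4,\qquad \gamma=\ell_1+\ell_3,
$$
so that
$$
U\gamma-V\beta=\ell_1\ell_2-\ell_3\ell_4.\tag{6}
$$
A subscript $j$ on a vector, or on $H$, denotes the block of comparator $j$. We set
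$$
d_j=\big(0,\;-\varepsilon^2\beta+\varepsilon^4\gamma,\;-\beta+2\varepsilon^2\gamma,\;2\beta-\gamma\big)^T
$$
and let $d$ vanish elsewhere. Then $\|d\|\le3$, and Lemma 2 applies.

Call the variables outside the comparators *auxiliary*. When all of them are fixed, the comparators decouple, since $H$ has no entries between different comparators. We need two CSPs of such a decoupled block.

- If all four variables are free, their inputs are $(-1,-1,-1,-2)$. By Lemma 2, every entry of the CSP $x_j^{\emptyset}=-H_j^{-1}f_j$ is at most $-\frac34$.
- If only $h_j$ is fixed, substitution in (4) shows that the CSP is exactly
$$
x_j^{h}=(0,\,-1,\,-\varepsilon\beta,\,-\varepsilon\gamma)^T.\tag{7}
$$

It remains to choose the start. We take $\mathcal W_0=\emptyset$. List the auxiliary variables as $i_1,\dots,i_\nu$ in index order, except that $s$ is placed last. With $R=8B$, let $[x_0]_{i_k}=R^k$. The other entries of $x_0$ are defined by
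$$
[Hx_0]_j=H_jo_j+T_jf_j,\qquad o_j=(0,\,1,\,\varepsilon U,\,\varepsilon V)^T,\qquad T_j=T+j.\tag{8}
$$
Solving (8) gives $[x_0]_j=o_j-T_jx_j^\emptyset+\kappa_j$, where the vector $\kappa_j$ comes from the auxiliary entries and depends on neither $\theta$ nor $T$. We choose
$$
T=2\big(R^{\nu+1}+1+\max_j\|\kappa_j\|\big).
$$
Then $x_0$ is affine in $\theta$, and all its comparator entries are at least $R^{\nu+1}$. In particular, $x_0>0$ on $\Theta_0$.

### B. The first phase

For problem (3), the vector $w(t)=w_{\mathcal W}(t)$ of the first phase vanishes on the fixed variables and satisfies
$$
[Hw(t)]_i=[Hx_0-tf]_i\qquad\text{for free }i.\tag{9}
$$
By Lemma 1 it starts at $x_0$, is continuous in $t$, and moves with velocity $x^*_{\mathcal W}$.

**Lemma 3.** *The first $\nu$ iterations add $i_1,\dots,i_\nu$, in this order and before time $T$.*

*Proof:* We show by induction that the $k$th addition is $i_k$ and occurs by time $3R^k$.

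Let $\mathcal W=\{i_1,\dots,i_{k-1}\}$. Then $s$ has value $-1$, each $v_j$ has value $-2$, and the auxiliary variables listed before $i_k$ have value $0$. The table shows that the input of $i_k$ is at most $-1$. Hence the phase continues, and the velocity of $i_k$ is at most $-\frac34$.

The current time is at most $3R^{k-1}$, and no speed exceeds $2B$. The hitting time of $i_k$ is therefore at most
$$
3R^{k-1}+\tfrac43\big(R^k+6BR^{k-1}\big)\le3R^k.
$$
Until then, every other free entry of $w$ is at least $R^{k+1}-6BR^k>0$. Finally, $3R^\nu<T$. ∎

Call a working set *regular* if it contains $s$ and all $h_j,h'_j,u_j$. Let the *output* $\sigma_j(\theta)$ be $+$ if $v_j$ is fixed at the end of the first phase, and $-$ otherwise.

**Lemma 4.** *The first phase ends with a regular working set that contains all auxiliary variables. If comparator $j$ is valid at $\theta$, then*

*a) the first of its variables to be added is $h_j$, at time $T_j$;*

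*b) $\sigma_j(\theta)=+$ if and only if $\ell_1\ell_2>\ell_3\ell_4$, and in that case $v_j$ is added before time $T_j+1$.*

*Proof:* By Lemma 2, a phase cannot end while a free variable has negative input. So $h_j$ and $h'_j$ are fixed at the end. Then $u_j$ has input $-1$ and is fixed too. Together with Lemma 3, this proves the first statement.

After the first $\nu$ iterations the blocks are decoupled. The order of additions within a block is then determined by the hitting times of that block alone. Let comparator $j$ be valid, so that $0<U<\beta$, $0<V$ and $0<\gamma<\beta$.

While its four variables are free, (8) and (9) give
$$
w_j(t)=o_j+(t-T_j)x^\emptyset_j.
$$
Since $x_j^\emptyset<0$ and the last three entries of $o_j$ are positive, a) follows.

Afterwards $w_j(t)=o_j+(t-T_j)x^h_j$. By (7), the hitting times of $h'_j$, $u_j$ and $v_j$ are
$$
T_j+1,\qquad T_j+U/\beta,\qquad T_j+V/\gamma,
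$$
where $U/\beta<1$. If $\ell_1\ell_2>\ell_3\ell_4$, then $V/\gamma<U/\beta$ by (6), and $v_j$ is added next.

Otherwise $u_j$ is added next, also in the case of a tie. The CSP of the block becomes $x_j^h+\varepsilon\beta\zeta$, where $\zeta_h=0$, $\zeta_u=1$, and $H_j\zeta$ vanishes in the rows of $h'_j$ and $v_j$. These two rows read
$$
\zeta_{h'}=-\varepsilon^2+\varepsilon^4\zeta_v,\qquad \zeta_v=\zeta_{h'}+2.
$$
Hence $\zeta_v=(2-\varepsilon^2)/(1-\varepsilon^4)>1$, and the $v_j$-entry $\varepsilon(\beta\zeta_v-\gamma)$ of the CSP is positive. So $h'_j$ is added next. From then on $v_j$ has input $1$, and it is never added. ∎

We make no claim about the output of a comparator that is not valid.

### C. The later phases

Given $\sigma\in\{+,-\}^r$, call the literals $q_j^{\sigma_j}$ *true*, and call a counter *enabled* if all literals in its set $J$ are true. Let $n_+(\sigma)$ be the number of plus signs in $\sigma$.

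**Lemma 5.** *Suppose that a phase ends with a regular working set that contains all auxiliary variables, and that contains $v_j$ exactly when $\sigma_j=+$. Then, for every $\theta\in\Theta_0$, Algorithm 1 performs exactly*
$$
r+1+n_+(\sigma)+\sum_{(J,L)\text{ enabled}}(3\cdot2^L-2)
$$
*further removals. It stops with $z,v_1,\dots,v_r$ as the free variables.*

*Proof:* For a regular working set, the variables $s,h_j,h'_j,u_j$ have input $-1$, the variables $v_j$ and $z$ have input $1$, and all other inputs are odd. By Lemma 2, the working set stays regular and two rules apply.

- Only free variables with negative input are added, and a phase ends exactly when none is left.
- At the end of a phase, the candidate of highest priority is removed. If there is no candidate, the algorithm stops.

*Literals.* The value of $v_j$ is $0$ if $\sigma_j=+$, and $1$ otherwise. So the true literals have input $1$ and the others have input $-1$. The $r$ true literals are removed first, and nothing is added. The literals then keep their status as long as $z$ and the $v_j$ keep theirs.

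*Counters.* A counter that is not enabled has $e_0\le-1$ and contains no candidate. The enabled counters have $e_0=1$. They do not affect each other's inputs, so they are processed in order of priority.

Consider one of them, and let *tail* $i$ consist of $y_i$ and all later variables of that counter. No input outside a tail depends on the tail. Hence changes within the tail cause no additions outside it and create no candidates outside it.

Suppose that, at the end of a phase, $e_{i-1}=1$, all of tail $i$ is fixed, and no candidate has priority above the tail. We claim that the next $3\cdot2^{L+1-i}-2$ removals belong to the tail, and that the tail then contains no candidate.

For $i=L+1$, the only variable has input $1$ and is removed. For $i\le L$ we use downward induction, in four steps.

1. Initially $e_i=1$, so the claim applies to tail $i+1$.
2. Now $y'_i$ has input $-1$ and $y_i$ has input $1$. So $y_i$ is removed, which makes $e_i=-1$. At the end of this phase $y_{i+1}$ must be fixed, since its input is $-1$. If $i<L$, then $y'_{i+1}$ has input $-1$ and is fixed as well, so $e_{i+1}=-1$. Continuing in this way, all of tail $i+1$ is fixed with input $-1$.
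3. Now $y'_i$ has input $1$ and is removed. Nothing is added, and $e_i=1$ again.
4. The claim applies to tail $i+1$ a second time.

The total is $2(3\cdot2^{L-i}-2)+2$, which proves the claim. Taking $i=1$ gives $3\cdot2^L-2$ removals for the counter.

*Switch.* Next, $z$ is removed. All literals now have negative input, whether the $v_j$ have value $0$ or $1$, so they are fixed at the end of this phase. Since each $J$ is nonempty, every counter then has $e_0\le-1$. As in step 2, all its variables are fixed with negative input.

The only remaining candidates are the $n_+(\sigma)$ fixed variables $v_j$. Their removal causes no addition and creates no candidate. ∎

The final working set has $n-r-1$ elements, so the additions outnumber the removals by $n-r-1$. Lemmas 4 and 5 therefore give
$$
N(\theta)=n+r+2+2n_+(\sigma(\theta))+2\sum_{(J,L)\text{ enabled}}(3\cdot2^L-2).\tag{10}
$$

Finally, use $\varepsilon^{2i+\pi(i)}[x_0(\theta)-x]_i$ as the new $i$th variable. This substitution preserves slacks, step lengths and multipliers. It produces an elementary instance with the same runs.

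### D. Characterization of iteration counts

**Theorem 1.** *Let $\Theta_0$ be a polytope and let $g:\Theta_0\to\{0,1,2,\dots\}$. The following are equivalent.*

*i) The function $g$ is determinantal.*

*ii) For some strictly convex mpQP, some affine start and some constant $N_0$, we have $N=N_0+2g$ on $\Theta_0$.*

*iii) Statement ii) holds for an elementary instance.*

*Proof:* Clearly iii) implies ii), and ii) implies i) by Corollary 1.

Assume i), with a nonempty list of determinants. For each determinant $\ell_1\ell_2-\ell_3\ell_4$ in the list, introduce two families of comparators.

- For each $\ell\in\{\pm\ell_1,\dots,\pm\ell_4\}$, take $(a+\ell,1,a,1)$ with a constant $a>\max_{\Theta_0}|\ell|$. It is valid everywhere, and its output is $+$ exactly when $\ell>0$.
- For all choices of signs, take $(\pm\ell_1,\pm\ell_2,\pm\ell_3,\pm\ell_4)$ and $(\pm\ell_3,\pm\ell_4,\pm\ell_1,\pm\ell_2)$.

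The outputs of the first family give the sign of each $\ell_i$. If some $\ell_i$ vanishes, this determines the sign of the determinant. Otherwise it identifies two valid comparators in the second family. Their outputs tell whether $|\ell_1\ell_2|$ is larger than, smaller than or equal to $|\ell_3\ell_4|$, which again determines the sign.

This decoding reads only valid comparators. It therefore defines a map $G:\{+,-\}^r\to\{0,1,\dots\}$ such that $g(\theta)=G(\sigma(\theta))$, whichever counters are used.

For each $\sigma\in\{+,-\}^r$, include $G(\sigma)+r-n_+(\sigma)$ counters with $L=0$ and $J=\{q_1^{\sigma_1},\dots,q_r^{\sigma_r}\}$. Then (10) becomes $N=n+3r+2+2g$. ∎

*Remark 1:* The factor two in iii) is unavoidable, since the initial and final working sets determine the parity of $N$.

The instance in Theorem 1 can be large. For conjunctions of simple conditions it can be kept small. A *product condition* has the form $\ell_1\ell_2>\ell_3$ or $\ell_1\ell_2\le\ell_3$. Changing the signs of $\ell_1$ and $\ell_3$ gives the relations $<$ and $\ge$, and two conditions give an equation.

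**Theorem 2.** *Let $\Omega\subseteq\Theta_0=[-1,1]^p$ be defined by $r\ge1$ product conditions, and let $L\ge0$. In time polynomial in $L$ and the size of the conditions, one can construct an elementary instance with $n=6r+2L+3$ and*
$$
N(\theta)\ge2^L\quad\text{for }\theta\in\Omega,\qquad N(\theta)\le2n\quad\text{for }\theta\in\Theta_0\setminus\Omega.
$$

*Proof:* For each condition, let $\mu\ge1$ bound $|\ell_1|,|\ell_2|,|\ell_3|$ on the cube, and put $a=3\mu$. The comparator
$$
\big(a+\ell_1,\;a+\ell_2,\;a^2+a\ell_1+a\ell_2+\ell_3,\;1\big)
$$
is valid everywhere, and its determinant is $\ell_1\ell_2-\ell_3$.

Use one counter $(J,L)$, where $J$ contains $q_j^+$ if condition $j$ is strict and $q_j^-$ otherwise. By Lemma 4 it is enabled exactly on $\Omega$. The bounds follow from (5) and (10).

The number $\varepsilon$ has $O(n\log n)$ bits. All data are obtained from the given coefficients, from powers of $\varepsilon$ and $R$ with exponents $O(n)$, and from linear algebra. They can therefore be computed in polynomial time. ∎

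We will often take $L=6r+3$. Then $n=18r+9$ and $2^L=2^{n/3}>2n$.

*Remark 2:* After a diagonal scaling, (3) has the constraints $x\ge0$ and is the dual of a strictly convex mpQP. The constructions therefore also apply to the dual method in [7, Sec. V-C], provided that its start may depend affinely on $\theta$.

## V. LIMITS OF CERTIFICATION

### A. Computing the worst case

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of a system of polynomial equations and inequalities. It contains NP, and the two classes are not known to be equal. We use two results about it.

- Given a sign $+$ or $-$ for every triple $i<j<k$, it is $\exists\mathbb R$-complete to decide whether there are points $P_i\in\mathbb R^2$ for which each $\det(P_j-P_i,P_k-P_i)$ has the given sign [14], [15]. See also [16].
- A problem is in $\exists\mathbb R$ if its positive instances are exactly those with a real certificate that a real RAM accepts in polynomial time [17].

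**Theorem 3.** *Given a strictly convex mpQP with any number of parameters, an affine start, and $K$ in unary, deciding whether $N^{\max}>K$ is $\exists\mathbb R$-complete. For each fixed $\delta\in(0,\frac12)$, it is $\exists\mathbb R$-hard to distinguish elementary instances with*
$$
N\ge2^{(1/2-\delta)n}\quad\text{on a nonempty open set}
$$
*from elementary instances with $N^{\max}\le2n$.*

*Proof:* For membership, take $\theta$ as the certificate and perform $K$ iterations of Algorithm 1.

For hardness, start from a list of signs for triples, and let the coordinates of the points be parameters. Each triple imposes a condition $\ell_1\ell_2>\ell_3\ell_4$. With one new parameter $\vartheta$ per triple, replace it by the product conditions $\ell_1\ell_2>\vartheta$ and $\ell_3\ell_4<\vartheta$. Let $\Omega$ be the subset of the cube that they define.

A point of $\Omega$ realizes the signs. Conversely, a realization can be scaled into $[-\frac12,\frac12]^2$, where all the products lie in $[-1,1]$, so it extends to a point of $\Omega$. Since the conditions are strict, $\Omega$ then has nonempty interior.

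Apply Theorem 2 with $L=O_\delta(r)$ so large that $L\ge(\frac12-\delta)n$ and $2^{(1/2-\delta)n}>2n$, and take $K=2n$. ∎

*Remark 3:* In the polyhedral cases of [7, Sec. IV-C], such as a start in a CSP, the same decision problem is in NP. One guesses the first $K$ working-set changes and tests the resulting linear system for feasibility. Unless $\mathrm{NP}=\exists\mathbb R$, no polynomial-time many-one reduction takes general certification to those cases.

### B. Outer approximations of quadratic inequalities

A sequence of working sets determines $\bar x$ as an affine function of $\theta$. The tests in the proof of Corollary 1 can therefore be evaluated at any $\theta$, even one that does not generate the sequence. Call the change that they select *admissible* if it takes place at a feasible point and, for an addition, at a nonnegative time.

A *convex relaxation* is a rooted tree in which every node carries a working-set sequence and a convex set of parameters. The root carries $(\mathcal W_0)$ and $\Theta_0$. We require the following covering property:

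> If $\theta$ lies in the set of a node, and the tests of that node select an admissible change at $\theta$, then some child carries the extended sequence and a set containing $\theta$.

The *bound* returned is the supremum of the sequence lengths. The relaxation is *unsplit* if different nodes carry different sequences.

With ties assigned as in Algorithm 1, the method in [7, Sec. IV-D] is an unsplit convex relaxation, including its pruning of infeasible iterates. The definition also allows exact convex hulls at each step and adaptive subdivision.

**Theorem 4.** *There are elementary instances with $N^{\max}\le2n$, and data of size polynomial in $n$, that have the following properties.*

*a) For $p=2$ and each $n=2L+15$, every unsplit convex relaxation returns a bound of at least $2^L$.*

*b) For each $p\ge3$ and $n=18p+9$, every convex relaxation that returns a bound below $2^{n/3}$ has more than $2^{2^{p-3}}$ nodes.*

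*Proof:* We apply Theorem 2 to a list of strict conditions whose last two members are
$$
\psi<\varphi^2-\eta,\qquad \psi>\varphi^2+\eta,\tag{11}
$$
where $\varphi$ and $\psi$ are parameters.

For a), these are the only conditions. We put $m=3\cdot n!$ and let $\eta$ be the constant $1/(16m^2)$.

For b), put $m=2^{2^{p-3}}$ and $L=6p+3$. Introduce further parameters $\eta_1,\dots,\eta_{p-2}$, with $\eta=\eta_{p-2}$, and the conditions $\eta_1>1/64$ and $\eta_{i+1}>\eta_i^2$. Then $r=p$. Under these conditions the infimum of $\eta$ is $m^{-6}<1/(12m^2)$. For the test points below, fix values of the $\eta_i$ that satisfy the conditions and have $\eta<1/(12m^2)$.

In both cases $\Omega$ is empty, so $N^{\max}\le2n$. Consider the $m+1$ test points
$$
\varphi=i/m,\qquad\psi=\varphi^2-2\eta,\qquad i=0,\dots,m.
$$
Each satisfies all conditions except the last. The midpoint of any two satisfies the last, because there
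$$
\psi-\varphi^2\ge\frac1{4m^2}-2\eta>\eta.
$$

By the covering property, each test point lies in the set of a node whose sequence is its true run, up to and including the addition of $h_r$ at time $T_r$. By Lemmas 3 and 4, the last working set $\mathcal W$ of that node contains all auxiliary variables and $v_1,\dots,v_{r-1}$. From comparator $r$ it contains only $h_r$.

Suppose that two test points share this node. By convexity, its set contains their midpoint $\bar\theta$. The vector $w_{\mathcal W}(T_r)$ is affine in $\theta$ and nonnegative at both test points. Hence $w_{\mathcal W}(T_r)/(1+T_r)$ is feasible at $\bar\theta$.

Continue Algorithm 1 from this point and from $\mathcal W$, with the parameter $\bar\theta$. By the proof of Lemma 1, this run makes the changes selected by the tests, and all of them are admissible. The tree must therefore contain the whole run. By the proof of Lemma 4, $v_r$ is added, and the first phase ends with a regular working set and all outputs equal to $+$. By Lemma 5, more than $2^L$ removals follow.

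A bound below $2^L$ thus requires $m+1$ different nodes, which proves b). The sequences of these nodes consist of additions only, and there are at most $\sum_{k=0}^n n!/(n-k)!<3\cdot n!$ such sequences. This proves a). ∎

### C. Sampling and finite precision

Monte Carlo simulation missed the worst case on some of the examples in [7]. The next result shows how rare the long runs can be. It uses repeated squaring, a standard source of doubly exponential precision requirements; see [16].

**Theorem 5.** *For every $p\ge1$ there is an elementary instance on $[-1,1]^p$, with $n=36p+9$ and data of size polynomial in $p$, such that $N\ge2^{n/3}$ on a nonempty open set $\Omega$ and $N\le2n$ elsewhere. A uniform sample lies in $\Omega$ with probability less than $2^{-2^{p-1}}$. Every rational point of $\Omega$ has a denominator with more than $2^{p-1}$ bits.*

*Proof:* Apply Theorem 2, with $L=6r+3$, to the $r=2p$ conditions $0<\theta_1<\frac12$ and $0<\theta_{i+1}<\theta_i^2$. They define a nonempty open set on which $0<\theta_p<2^{-2^{p-1}}$. ∎

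One might try to avoid such pessimism by certifying only parameters with finite binary expansions. If the word length is left unbounded, this leads to Hilbert's tenth problem over $\mathbb Q$.

**Corollary 2.** *From a nonconstant integer polynomial $F$ one can compute an elementary instance with the following property. If $F$ has a rational zero, then $N(\theta)\ge2^{n/3}>2n$ for some $\theta$ whose coordinates have finite binary expansions. Otherwise $N(\theta)\le2n$ for all rational $\theta\in\Theta_0$.*

*Proof:* Homogenize $F$ with a new variable $\theta_0$, and require $\theta_0>0$. Introduce a parameter and a product equation for each multiplication needed to form the monomials. The vanishing of the homogenized polynomial is then a linear equation. Apply Theorem 2 to the resulting set $\Omega$, with $L=6r+3$.

A rational point of $\Omega$ gives the rational zero $(\theta_i/\theta_0)_i$ of $F$. Conversely, given a rational zero, clear denominators and divide by a large power of two. The resulting coordinates and all their products lie in $[-1,1]$ and have finite binary expansions. ∎

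*Remark 4:* The recent preprints [18], [19] prove that the existence of rational zeros is undecidable. Given that result, no algorithm computes the worst-case count over the rational parameters, or over those with finite binary expansions. The corollary relies on exact ties, and no other statement in this paper uses [18] or [19].

## VI. EXAMPLES

The following examples are evaluated from the formulas above, without numerical simulation.

### A. A parabola

Apply Theorem 2 to the single condition $\theta_1^2>\theta_2$, with $L=20$. The instance has $49$ variables and an affine optimizer. By (10), Algorithm 1 takes $52$ iterations on and above the parabola, and $6\,291\,506$ iterations below it.

### B. A worst case that double precision cannot reach

Take $p=12$ in Theorem 5, so that $n=441$. The exact worst case is at least $2^{147}$ iterations. A long run requires $0<\theta_{12}<2^{-2048}$, whereas the smallest positive double-precision number is $2^{-1074}$. For every parameter representable in that format, the algorithm in exact arithmetic stops within $882$ iterations.

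### C. Discs and balls

A quadratic polynomial is a determinant over $\mathbb R$ exactly when its homogenization has at most two positive and at most two negative eigenvalues. This follows by writing products as differences of squares. By Theorem 1, for $p=2$ there is an instance whose count takes one value on a given disc and another value outside it.

For $p=3$, no strictly convex instance does this for a ball in the interior of $\Theta_0$. The count would be discontinuous along the sphere, so the product of the nonzero determinants in Corollary 1 would vanish there. By irreducibility of the sphere, one of them would be a constant multiple of its defining polynomial. The homogenization of that polynomial has three eigenvalues of the same sign, which is impossible for a determinant.

## VII. CONCLUSION AND FUTURE WORK

We have characterized the iteration counts of the standard primal active-set method on strictly convex mpQPs, up to doubling and an additive constant. The quadratic inequalities found in [6], [7] belong to the count itself, even when the optimizer is affine. They make certification of a unary iteration budget $\exists\mathbb R$-complete, and they can force doubly exponential effort on stepwise convex relaxation and on uniform sampling.

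The construction uses widely separated scales and the most-negative-multiplier rule. It remains open whether the same limits hold for scale-invariant removal rules, or for the mpQPs generated by one fixed plant as the horizon grows.
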